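# DOUBLY LOGARITHMIC QUERY BOUNDS FOR CONSTANT-FACTOR FULLY DYNAMIC SUBMODULAR MAXIMIZATION OVER A MATROID

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A constant-factor solution to monotone submodular maximization over a matroid can be maintained under insertions and deletions with polylogarithmically many oracle queries per update. We show that the optimal cost is polynomial in the double logarithm of the number of updates. For every fixed $\gamma>0$, a randomized algorithm with expected ratio $\gamma$ needs

$$\Omega(n\log\log k)$$

independence queries on some oblivious sequence of $n\ge k$ updates to a matroid of rank at most $k$. This holds even for a partition matroid and a known additive objective. Conversely, we give a randomized algorithm that attains a small absolute constant ratio against an oblivious adversary with $O(n(\log\log n)^2)$ value and independence queries, all on live elements. For additive objectives its cost is $O(n\log\log n)$, which is optimal as a function of $n$. The lower bound measures the information needed to avoid conflicts between elements that change at different rates. The algorithm assigns each element to a single level, found by binary search.

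## 1 INTRODUCTION

In fully dynamic submodular maximization, elements enter and leave a ground set, and the algorithm must hold a valuable independent set after each change. Its cost is the number of value and independence queries. The first algorithms for general matroids had costs polynomial in the rank $k$ (Dütting et al., 2023; Banihashem et al., 2024). Anonymous (2026) obtains ratio $1/4-\epsilon$ with $O(\epsilon^{-1}\log^3(k/\epsilon)\log(2k)\log^2(2n))$ amortized queries over $n$ updates. Banihashem et al. (2026) also obtain a polylogarithmic bound.

How much further can the cost of a constant-factor approximation fall? Offline, an additive objective is maximized exactly with one independence query per element. To our knowledge, no earlier result excludes a constant amortized cost in the dynamic problem, even for ratio $1/4$ and general submodular objectives. We also know of no sublogarithmic upper bound.

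We prove that constant cost is impossible and that sublogarithmic cost is attainable. Every fixed positive ratio requires $\Omega(\log\log k)$ amortized independence queries (Theorem 2). Some fixed positive ratio can be maintained against an oblivious adversary with $O((\log\log n)^2)$ amortized queries, and with $O(\log\log n)$ for additive objectives (Theorem 4). For all sufficiently small constant ratios, the optimal cost in terms of $n$ is therefore $(\log\log n)^{\Theta(1)}$ in general and $\Theta(\log\log n)$ in the additive case. Our algorithm's ratio is far below $1/4$, and we have not optimized it. Table 1 compares the bounds.

Table 1: Amortized queries against an oblivious adversary. All objectives are monotone, and $\epsilon$ is fixed.

| Result | Objective, constraint | Ratio | Queries per update |
|---|---|---|---|
| Banihashem et al. (2024) | submodular, matroid | $1/4-\epsilon$ | $O(k\log^4k)$ |
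| Banihashem et al. (2026) | submodular, matroid | $1/4-\epsilon$ | $\log^{O(1)}n$ |
| Anonymous (2026) | submodular, matroid | $1/4-\epsilon$ | $O(\log^4k\log^2n)$ |
| **Theorem 4** | submodular, matroid | a small constant | $O((\log\log n)^2)$ |
| **Theorem 4** | additive, matroid | a small constant | $O(\log\log n)$ |
| Chen & Peng (2022) | submodular, cardinality | $1/2+\epsilon$ | at least $n^{\widetilde\Omega(\epsilon)}/k^3$ |
| **Theorem 2** | additive, partition matroid | every positive constant | $\Omega(\log\log k)$ |

**Related work.** Earlier dynamic lower bounds apply above an approximation threshold. The threshold of Chen & Peng (2022) is $1/2$. Hajiaghayi et al. (2026) exclude polylogarithmic cost at ratio $1/3.869$ under a matching constraint. Our bound concerns one matroid and all constant ratios.

The lower bound uses geometric time scales in the tradition of Fredman & Saks (1989). It also uses the control of selection bias by mutual information, as in Russo & Zou (2016). The algorithm takes frozen marginal weights from Chakrabarti & Kale (2015), and a certificate that retains deleted acceptances from Anonymous (2026). Sampling inversely to marginal value is used for deletion robustness by Zhang et al. (2022). Potential arguments over levels and lazy removal of deleted items are familiar from dynamic covering (Gupta & Levin, 2020; Bhattacharya et al., 2019). Separate solutions for geometric weight classes are also standard (e.g., Crouch & Stubbs, 2014).

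**Technique overview.** The hard instances have many classes of equal total value. Smaller classes are replaced more often, and each new element is parallel to a random element of a slower class. A good solution must leave room for the fast elements. Consider how often each part of the matroid is occupied, averaged over a time interval. These averages form a bounded martingale across time scales, so they change little at most scales. To make a small change concentrate on the hidden locations of the new elements, the algorithm needs $\Omega(\log\log k)$ bits per element.

The algorithm must avoid processing an element at every time level, in every marginal bucket, and for every guess of the optimum. It keeps one sequence of accepted elements, divided into levels. Binary search finds a level at which a new element is useful while it is no longer useful at the next. The element eventually receives a *ticket* at such a level, which represents a chance of acceptance inversely proportional to its marginal value. Repairs return only a constant fraction of the tickets for reprocessing, so $O(n)$ tickets are issued in expectation. Elements with small marginals can be sampled independently. Those with large marginals wait until a full group is available, and restarting these waits costs the second factor of $\log\log n$.

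**Paper structure.** Section 2 fixes the model. Sections 3 and 4 give the hard instances and the algorithm. Section 5 proves the two theorems, and Section 6 lists the remaining gaps.

## 2 PRELIMINARIES

**Matroid.** The constraint is a matroid with independent sets $\mathcal I$ and rank at most $k$. We write $A+e$ for $A\cup\{e\}$ and $\operatorname{span}(A)$ for the span of $A$. In our partition matroids, a set is independent when it has at most one element in each part. The partition is accessible only through the independence oracle.

**Dynamic submodular maximization.** The objective $f$ is monotone and submodular, with $f(\varnothing)=0$. Put $f(e)=f(\{e\})$ and $f(e\mid A)=f(A+e)-f(A)$. Submodularity and monotonicity give

$$0\le f(e\mid A)-f(e\mid B)\le f(B)-f(A)\qquad(A\subseteq B).\tag{1}$$

We call $f$ *additive* if $f(A)=\sum_{e\in A}f(e)$.

An oblivious adversary fixes $f$, the matroid and $n$ updates, starting from the empty set. The algorithm knows $n$. After update $t$ it outputs an independent subset $X_t$ of the live set $V_t$. It has *ratio* $\gamma$ if $\mathbb E f(X_t)\ge\gamma\,\mathrm{OPT}_t$ for each $t$, where $\mathrm{OPT}_t$ is the largest value of a live independent set. A reinserted element is treated as a new copy. The lower bound permits queries on all elements inserted so far, while the algorithm queries only live elements. We write $\log$ for $\log_2$ and measure information in nats.

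## 3 HARD INSTANCES

**A tree of updates.** For sufficiently large $k$, put

$$L=\lfloor(\log k)^{1/3}\rfloor,\qquad r_u=L^{L^2-u}\quad(0\le u\le L^2).$$

A *round* is a depth-first traversal of the complete $L$-ary tree of depth $L^2$. On entering a node of depth $u$, insert $r_u$ new elements, each of additive value $1/r_u$. Delete them on leaving the node. Every depth accounts for $r_0$ insertions, so a round has

$$n_0=2(L^2+1)r_0\le k$$

updates. The *checkpoint* of a leaf is the time just after its insertion. The element names, values and update sequence are deterministic and may be given to the algorithm.

**The hidden partition.** The $i$th live element of depth $u$ occupies *slot* $(u,i)$. Layer $0$ consists of depth $0$. For $1\le h\le L$, layer $h$ consists of depths $(h-1)L+1,\dots,hL$. Let $\mu_h$ be the distribution that picks a uniform depth in layer $h$ and then a uniform slot of that depth.

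The root's elements lie in $r_0$ distinct parts. Each node $p$ of depth $u$ in layer $h\ge1$ draws a vector

$$D_p\sim\mu_{h-1}^{\otimes r_u},$$

independently of all other nodes. Its $i$th element joins the part of the element currently in slot $D_p(i)$, which we call its *parent slot*. All draws are made before the updates begin. They define a partition matroid of rank $r_0\le k$.

**Lemma 1 (Large optimum).** *At every checkpoint, the expected optimum is at least $L^2/2$.*

*Proof.* Let $c_h$ be the probability that two independent draws from $\mu_h$ give slots whose elements lie in the same part. Then $c_0=1/r_0$. For $h\ge1$, the slots coincide with probability at most $1/r_{hL}$, and distinct slots have independent parent slots. Hence $c_h\le c_{h-1}+1/r_{hL}\le2/r_{hL}$.

An element of depth $u$ in layer $h\ge1$ therefore shares its part with another live element of that depth with probability at most $r_uc_{h-1}\le2/L$. Discard all such elements. Of those remaining at depth $u$, at most $\sum_{v>u}r_v\le r_u/(L-1)$ share a part with a deeper live element. Discard these too. The survivors at depths $1,\dots,L^2$ are independent, and their expected value is at least $L^2(1-2/L-1/(L-1))\ge L^2/2$. ∎

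**Theorem 2 (Query lower bound).** *Let $k$ be sufficiently large, $n\ge k$, and $\gamma\ge(\log k)^{-1/7}$. Suppose a randomized algorithm has ratio $\gamma$ for additive objectives over partition matroids of rank at most $k$. On some oblivious sequence of $n$ updates, it makes $\Omega(\gamma n\log\log k)$ independence queries in expectation. This holds even if it knows the objective and the update sequence in advance.*

## 4 ALGORITHM

Assume that $n$ exceeds a sufficiently large constant. Two queries at insertion identify loops and elements of value zero, which we then ignore. Set

$$\beta=2^{10},\quad K=80,\quad \Lambda=7\ln n,\quad P=8K\beta\Lambda(1+\log n),\quad T_j=\beta^j\ \ (j\in\mathbb Z).$$

A *cell* $(j,w)$ consists of a level $j$ and a weight $w\ge T_j$ that is an integer power of two. Its *mass* is the integer $m=w/T_j$.

**Records and views.** Accepting an element in a cell creates a *record* with that level, weight and mass. A record is first *active*, may become *retired*, and may finally be *erased*. Records are ordered by level and then by creation time. When applying $f$ or the matroid to records, we mean their elements.

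Let $A_j$ be the active records of level at most $j$, and let $H_j$ be the unerased records of level at most $j$. Let $a_j$ be the active weight at level $j$. For a set $S$ of records, $w(S)$ is its total weight and $S^w$ is its subset of records of weight $w$.

Each level stores a *view* $S_j\subseteq A_j$. It contains all active records of level $j$, but may miss recent records of lower levels. The operation ACCEPT$(e,j,w)$ creates a record and adds it to $S_j$. Retiring a record removes it from every view. We store the levels between the lowest and highest probed so far, and a new level copies the view below it. The view of the highest level is denoted by $S$.

Each level also stores a *gap* $G_j$, initially zero. Define

$$\omega_j=G_j+w(H_j\setminus H_{j-1}),\qquad W_j=\sum_{i\le j}\omega_i.$$

These quantities require no queries.

**Tickets and queues.** Every live element is *pending*, waits in the *queue* of a cell, or holds one *ticket* at a level. A ticket belongs either to that level's *lottery* or to a *bundle*, which is a group with one accepted representative. Only ticket holders have active records. Let $v_j$ count all tickets at level $j$, and let $\ell_j$ count its lottery tickets.

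The test of an element $e$ at level $j$ computes $g=f(e\mid A_j)$. It *passes* if $g\ge T_j$ and $S_j^w+e\in\mathcal I$, where $w$ is $g$ rounded down to a power of two. The *window* of $e$ runs from the last level with $T_j\le f(e)/(16n^3)$ to the first level with $T_j>f(e)$. The test passes at the bottom of the window and fails at the top (Lemma 8). Binary search therefore finds adjacent passing and failing levels with $O(\log\log n)$ queries. This does not require the outcomes to be monotone.

**Algorithm 1** PLACE$(e)$, for a pending element $e$

```
find j such that e passes at level j and fails at level j+1
g ← f(e | A_j);  g′ ← f(e | A_{j+1})
w ← g rounded down to a power of two;  m ← w / T_j
G_{j+1} ← max(G_{j+1}, g − g′)
if P·w ≤ W_{j+1} then
    give e a lottery ticket at level j
    if m ≤ n then, with probability 1/m, ACCEPT(e, j, w)
else
    append e to queue (j, w)
    if the queue has m members then
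        if every member x has w/2 ≤ f(x | A_j) < 4w
                and S_j^w + x independent then
            move all members to a new bundle, with tickets at level j
            ACCEPT(x, j, w) for a uniformly random member x
        else flush the queue
```

*Flushing* a queue makes all its members pending. The *wear* of a nonempty queue $(j,w)$ is the total variation of $W_{j+1}$ since the queue was last empty. A queue is also flushed immediately whenever its wear reaches $w/16$.

**Repairs.** *Releasing* a bundle retires its record, revokes its tickets, and makes its live members pending. Each level has a counter $\kappa_j$, initially zero, for the weight of evicted lottery records.

**Algorithm 2** Repair rules

```
REFRESH(j), triggered by w(S_{j−1} \ S_j) > a_j / 2:
    S_j ← S_{j−1}
    for each active record x of level j, in order, with weight w:
        if f(x | S_j) ≥ w/4 and S_j^w + x is independent then
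            add x to S_j
        else evict x:
            if x represents a bundle then release the bundle
            else retire x and add w to κ_j   (its element keeps its ticket)

RESET(j), triggered by 4κ_j > ℓ_j·T_j:
    revoke the lottery tickets of level j and retire their active records
    make their holders pending;  κ_j ← 0

PURGE(j), triggered by Σ_{i≥j} ω_i/T_i > K·Σ_{i≥j−1} v_i:
    for all i ≥ j−1: release the bundles of level i and call RESET(i)
    for all i ≥ j at once: erase the records of level i and set G_i ← 0
```

**Updates.** An inserted element becomes pending. A deleted element leaves its queue or loses its ticket. If it has an active record, that record is retired and its bundle, if any, is released. We then apply repairs and place pending elements, in any fixed order, until nothing is triggered and nothing is pending. We call the resulting state *settled*. The algorithm stops permanently, and outputs $\varnothing$ thereafter, if it would exceed $n^2$ placements.

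**Combining weight classes.** Each $S^w$ is independent, but their union need not be. After every update we pass the changes in $S$ to the following structure.

**Lemma 3 (Dynamic merging).** *Let disjoint independent sets $I^w$, indexed by powers of two, start empty and change by batches of insertions and removals. Suppose they contain at most $n$ elements at any time, and give the members of $I^w$ weight $w$. A deterministic algorithm maintains an independent subset of their union with at least $1/9$ of the total weight. It makes $O(\log\log n)$ amortized independence queries per insertion, all on current members.*

We output the better of this subset and the best live singleton.

**Theorem 4 (Doubly logarithmic maintenance).** *There is an absolute constant $\gamma_0>0$ and a randomized algorithm with ratio $\gamma_0$ for every normalized monotone submodular objective, every matroid, and every oblivious sequence of $n$ updates. On every execution it makes $O(n(\log\log n)^2)$ value and independence queries, all on live elements. For additive objectives, a variant makes $O(n\log\log n)$ queries.*

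## 5 ANALYSIS

### 5.1 Analysis of the Lower Bound

Consider one round. Fix the algorithm's random bits and the data of any earlier rounds. Let $\Pi$ be the string of independence answers in this round, and let $Q$ be its expected length. Value queries reveal nothing, so all outputs are functions of $\Pi$. The possible strings are prefix-free, so the entropy of $\Pi$ is at most $Q$.

Fix a leaf $z$ with output $X_z$. For a slot $s$ of layer $h$, put $o_{h,z}(s)=1$ if the part of its element contains a member of $X_z$ from layers $0,\dots,h$. Otherwise put $o_{h,z}(s)=0$. Let $\nu_p$ be the empirical distribution of $D_p$. We write $\mu(q)$ for the integral of a function $q$ against $\mu$.

**Lemma 5 (Value requires avoiding parent slots).** *If $p_u$ is the ancestor of $z$ at depth $u$, then*

$$f(X_z)\le1+L+\sum_{h=1}^L\ \sum_{u\text{ in layer }h}(\mu_{h-1}-\nu_{p_u})(o_{h-1,z}).$$

*Proof.* Let $s$ be a slot of layer $h\ge1$ with parent slot $s'$. The difference $o_{h,z}(s)-o_{h-1,z}(s')$ is nonnegative. It equals $1$ if the element in $s$ is selected, because $X_z$ is independent. Thus layer $h$ contributes at most

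$$L\mu_h(o_{h,z})-\sum_{u\text{ in layer }h}\nu_{p_u}(o_{h-1,z}).$$

Add and subtract $L\mu_{h-1}(o_{h-1,z})$, and sum over $h$. The telescoping terms total at most $L$. Layer $0$ contributes at most $1$. ∎

Now fix a layer $h\ge1$ and write $\mu=\mu_{h-1}$. For a node $p$ with depth between $(h-1)L$ and $hL$, let $q_p$ be the average of $o_{h-1,z}$ over the leaves below $p$. If $p$ lies in layer $h$ and has an immediately preceding sibling $p^-$, put $\delta_p=q_{p^-}-q_p$. For a first child put $\delta_p=0$. Let $\operatorname{avg}_u$ denote the average over nodes of depth $u$.

**Lemma 6 (Few scales change much).** *For every outcome, $\sum_{u\text{ in layer }h}\operatorname{avg}_u\mu(\delta_p^2)\le4$.*

*Proof.* A parent's function is the average of its children's functions. Hence

$$\operatorname{avg}_u\mu\big((q_p-q_{\mathrm{parent}(p)})^2\big)=\operatorname{avg}_u\mu(q_p^2)-\operatorname{avg}_{u-1}\mu(q_p^2).$$

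These quantities sum to at most $1$ over the layer. Compare each of two consecutive siblings with their parent and use $(x-y)^2\le2x^2+2y^2$. ∎

Let $D_{<p}$ be the data of the nodes entered before $p$, and put $J_p=I(D_p;\Pi\mid D_{<p})$. The chain rule, applied to all nonroot nodes, gives

$$\sum_pJ_p\le Q.\tag{2}$$

**Lemma 7 (Information cost of avoidance).** *If $p$ has depth $u$ in layer $h$ and is not a first child, then for every $\lambda>0$,*

$$\mathbb E(\mu-\nu_p)(q_p)\le\frac1\lambda\Big(\frac{J_p}{r_u}+e^\lambda\,\mathbb E\mu(\delta_p^2)\Big).$$

*Proof.* The function $q_{p^-}$ is determined before $p$ is entered, so it is independent of $D_p$. The left side therefore equals $\mathbb E(\nu_p-\mu)(\delta_p)$.

Throughout the visits to $p^-$ and $p$, the parts of the live elements in layers below $h$ are determined by proper ancestors of $p$. Hence $\delta_p$ is a function of $(\Pi,D_{<p})$. Since $D_p$ is independent of $D_{<p}$, data processing gives $I(D_p;\delta_p)\le J_p$.

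We use the entropy inequality $\mathbb E_\pi F\le\mathrm{KL}(\pi\|\pi_0)+\ln\mathbb E_{\pi_0}e^F$. Take $\pi$ to be the law of $D_p$ given $\delta_p$, take $\pi_0=\mu^{\otimes r_u}$, and take $F=\lambda\sum_i\delta_p(D_p(i))$. Averaging over $\delta_p$ gives

$$\lambda r_u\,\mathbb E\nu_p(\delta_p)\le J_p+r_u\,\mathbb E\ln\mu(e^{\lambda\delta_p}).$$

For $|x|\le1$ we have $e^{\lambda x}\le1+\lambda x+e^\lambda x^2$. The last logarithm is thus at most $\lambda\mu(\delta_p)+e^\lambda\mu(\delta_p^2)$. ∎

*Proof of Theorem 2.* Average Lemma 5 over the leaves. At each of the $L^2$ nonzero depths, first children contribute at most $1/L$. Apply Lemma 7 to the other nodes with $\lambda=\frac12\ln L$. Depth $u$ has $r_0/r_u$ nodes, so (2) and Lemma 6 bound the expected average output value by

$$1+2L+\frac2{\ln L}\Big(\frac Q{r_0}+4L^{3/2}\Big)\le\frac{L^{3/2}}4+\frac{2Q}{r_0\ln L}$$

for large $L$. This bound is linear in $Q$, so it remains true when we average over the random bits and earlier rounds.

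By Lemma 1, the expected average value is at least $\gamma L^2/2$. For large $k$ we have $\gamma\ge L^{-1/2}$, and hence

$$Q\ge\gamma r_0L^2\ln L/8\ge\gamma n_0\ln L/32.$$

Run $\lfloor n/n_0\rfloor\ge n/(2n_0)$ independent rounds on the same $r_0$ parts, and pad the sequence with zero-value elements in one part. The expected total is $\Omega(\gamma n\log\log k)$. Some instance in the support attains this bound. ∎

### 5.2 Analysis of the Approximation Guarantee

**Lemma 8 (Records and views).** *The following hold between operations.*

1. *Each record $x$ of cell $(j,w)$ has mass at most $n$ and is created with $w/2\le f(x\mid A_j)<4w$.*
2. *Every $S_j^w$ is independent, and $f(X)\ge w(X)/4$ for all $X\subseteq S_j$. Moreover, $S_j\cap A_{j-1}\subseteq S_{j-1}$, and a record leaves a view only on retirement.*
3. *We have $f(H_j)\le4w(H_j)$. If $Z$ is the set of records of level at most $j$ erased since some earlier time, then $f(H_j\cup Z)-f(H_j)\le4w(Z)$.*
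4. *A pending element passes at the bottom of its window and fails at the top.*

*Proof.* Part 1 follows from PLACE, since a bundle consists of distinct live elements.

For part 2, PLACE and REFRESH append a record only if its class stays independent and its marginal over its predecessors in the view is at least a quarter of its weight. Copies and removals preserve both properties. Summing marginals gives the value bound. A refresh copies $S_{j-1}$, which by induction contains the lower-level part of the old $S_j$. Thus it loses only evicted records, and the inclusions persist.

For part 3, the set against which a record $x$ was accepted consists of older records of no higher level. None of them can be erased before $x$. Add the records of $H_j$ in creation order and apply part 1. For the second bound, add those of $Z$ to $H_j$ in creation order.

For part 4, let $j$ be the bottom of the window. At most $n^2$ records exist, and those in $H_j$ have weight at most $nT_j$. Hence $f(A_j)\le4n^3T_j$, so $f(e\mid A_j)\ge12n^3T_j$. The corresponding class of $S_j$ is empty, and $e$ is not a loop, so the test passes. At the top, the marginal is below the level's threshold. ∎

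**Lemma 9 (Coverage).** *Suppose $e$ waits or holds a ticket at level $j$. Let $g'$ be its marginal at level $j+1$ in its latest placement. Then $f(e\mid H_{j+1})\le2g'$. If $g'\ge T_{j+1}$, then also $e\in\operatorname{span}(H_{j+1}^{w'})$, where $w'$ is $g'$ rounded down to a power of two.*

*Proof.* The failed test gives both statements at placement, even with $g'$ in place of $2g'$. They can be affected only by PURGE$(i)$ with $i\le j+1$. Such a purge revokes every ticket at level $j$. It therefore suffices to consider purges that $e$ survives while in its queue $(j,w)$.

The first such purge reduces $\omega_{j+1}$ from at least $g-g'$ to zero. The wear stays below $w/16$, so $g'>15w/16$ and $w'\ge w/2$. Let $Z$ be the records of level at most $j+1$ erased during the wait. Then $w(Z)<w/16$, so $Z$ contains no record of weight $w'$, and the span statement persists. By (1) and Lemma 8(3),

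$$f(e\mid H_{j+1})\le g'+4w(Z)<g'+w/4\le2g'.\qquad∎$$

In a settled state, let $M$ be the best live singleton value among the elements not ignored, and put

$$W=\sum_j\omega_j,\qquad U=\sum_jv_jT_j,\qquad a=\sum_ja_j.$$

**Lemma 10 (Certificate).** *Every settled state satisfies $W\le K\beta U$ and $\mathrm{OPT}_t=O(U+M)$.*

*Proof.* No purge is triggered, so $\sum_{i\ge j}\omega_i/T_i\le K\sum_{i\ge j-1}v_i$ for every $j$. Multiply by $T_j-T_{j-1}$ and sum over $j\in\mathbb Z$. This gives $W\le K\beta U$.

Let $H$ contain all unerased records, and let $O$ be an optimal set with no ignored elements. Then

$$f(O)\le f(H)+\sum_{e\in O}f(e\mid H),\qquad f(H)\le4W.$$

We split the sum into three groups and apply Lemma 9.

An element with $g'\ge T_{j+1}$ contributes less than $4w'$ and is spanned by $H^{w'}$. Since $O$ is independent, at most $|H^{w'}|$ of its elements have this value of $w'$. This group contributes at most $4W$.

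Ticket holders with $g'<T_{j+1}$ contribute at most $2\beta U$.

Finally, the members of queue $(j,w)$ with $g'<T_{j+1}$ contribute at most $2T_{j+1}\cdot w/T_j=2\beta w$. If such a member exists, then $\omega_{j+1}\ge w-T_{j+1}$ at its placement, and $\omega_{j+1}$ has since lost less than $w/16$. Thus $w<2(T_{j+1}+\omega_{j+1})$. Summing over powers of two bounds the contribution of level $j$ by $8\beta(T_{j+1}+\omega_{j+1})$. Only levels with $T_j\le M$ have waiting elements, so this group contributes at most $16\beta^2M+8\beta W$. ∎

**Lemma 11 (Tickets are backed by active weight).** *With probability at least $1-1/n$, every settled state satisfies $U\le2M+8a$.*

*Proof.* Fix a placement index $s$, an update $t$, a level $j$, and a power of two $b\in[T_j,nT_j]$. Consider the lottery coins tossed from placement $s$ through update $t$, at level $j$, with weight at most $b$, for elements of $V_t$. The set $V_t$ is fixed in advance, so whether a coin belongs to this collection is determined before it is tossed.

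Let $\xi\in\{0,w\}$ be the weight accepted by one such coin. Conditional on the past,

$$\mathbb E e^{-\xi/b}=1-\frac{T_j}{w}(1-e^{-w/b})\le e^{-T_j/(2b)}.$$

Thus $\exp\big(\sum(T_j/2-\xi)/b\big)$ is a supermartingale. Except with probability $e^{-\Lambda}=n^{-7}$,

$$\sum\xi\ge\sum T_j/2-\Lambda b.\tag{3}$$

The windows are determined by the input and contain $O(n\log n)$ levels in total. There are therefore at most $n^6$ relevant tuples $(s,t,j,b)$. Assume (3) for all of them.

Consider the settled state after update $t$. Levels with $T_j<M/n$ contribute at most $M$ to $U$, and levels with $T_j>M$ have no tickets. At most $1+\log n$ levels remain. At these levels every current lottery ticket has $m\le n$, so its coin was tossed.

Fix such a level with $\ell_j>0$. Let $s$ be the first placement after its last reset, or $s=1$ if there was none. Let $b$ be the largest cell weight among its current lottery tickets. The coins in (3) are then exactly those of the current tickets. Any decrease of $W_{j+1}$ resets this lottery, so $b\le W/P$.

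The records created by these coins are active unless evicted, and $\kappa_j\le\ell_jT_j/4$. Their active weight is thus at least $\ell_jT_j/4-\Lambda W/P$. Also, each bundle has an active record of weight at least $T_j$ times its number of tickets. Summing and using Lemma 10 gives

$$U\le M+4a+4\Lambda(1+\log n)W/P\le M+4a+U/2.\qquad∎$$

In a settled state no refresh is triggered, so $w(S_j)\ge w(S_{j-1})+a_j/2$. Hence $w(S)\ge a/2$. Lemmas 3 and 8(2) give $f(X_t)\ge\max\{M,a/72\}$. On the event of Lemma 11, every output before the algorithm stops therefore satisfies

$$\mathrm{OPT}_t=O(f(X_t)).\tag{4}$$

### 5.3 Doubly Logarithmic Query Complexity Analysis

Let $R$ be the number of tickets ever issued, and let $C$ be the total mass of all records ever created. A lottery ticket creates expected mass at most one, and a bundle's mass equals its number of tickets. Thus $\mathbb EC\le\mathbb ER\le n^2$.

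Let $Y_j$ be the total weight ever accepted at levels at most $j$. Then

$$\sum_j\frac{Y_j}{T_j}=\frac{\beta C}{\beta-1},\qquad\sum_j\frac{Y_{j-1}}{T_j}=\frac C{\beta-1}.\tag{5}$$

**Lemma 12 (Total change).** *The increases of $f(A_j)$ total at most $4Y_j$, and those of $\omega_j$ total at most $9Y_j$. The same bounds hold for their decreases.*

*Proof.* The first bound follows from Lemma 8(1) and submodularity. Both quantities are nonnegative and start at zero, so their decreases total no more than their increases.

By (1), each value assigned to $G_j$ by an increase is at most the current value of $f(A_j)-f(A_{j-1})$. This difference is zero initially and after every purge that erases level $j$. The increases of $G_j$ thus total no more than the increases of this difference, which total at most $4Y_j+4Y_{j-1}$. New records add at most $Y_j$ to $\omega_j$. ∎

**Lemma 13 (Few evictions).** *Evicted records have total mass at most $18C/\beta$. All refreshes together use $O(C)$ queries.*

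*Proof.* For an active record $x$, let $j(x)$ be its level and let $d(x)$ be its marginal over all active records preceding it. Define

$$\Phi=\sum_{x\text{ active}}\frac{\max\{0,\,w(x)/2-d(x)\}}{T_{j(x)}}.$$

A new record $x$ in cell $(j,w)$ has its own term equal to zero. It can only decrease the marginals of later records. By telescoping, their sum decreases by at most $f(x\mid A_j)<4w$. All later records have level above $j$, so $\Phi$ increases by at most $4/\beta$ times the mass of $x$.

Retirements never increase $\Phi$. A record that fails the value test in REFRESH has $d(x)<w(x)/4$, so its removal lowers $\Phi$ by at least a quarter of its mass. These evictions have total mass at most $16C/\beta$.

Next consider one refresh, and let $\Delta=S_{j-1}\setminus S_j$ just before it. The records of weight $w$ that pass the value test, together with $S_{j-1}^w\setminus\Delta^w$, form a subset of the old independent set $S_j^w$. Greedily extending $S_{j-1}^w$ by those records therefore rejects at most $|\Delta^w|$ of them. The evictions for dependence have mass at most $w(\Delta)/T_j$.

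Each record enters each view at most once. By (5), the sum of $w(\Delta)/T_j$ over all refreshes is at most $C/(\beta-1)\le2C/\beta$. This proves the first claim. A refresh examines at most $a_j/T_j<2w(\Delta)/T_j$ records, which proves the second. ∎

**Lemma 14 (Linearly many tickets).** $\mathbb EC\le\mathbb ER\le4n$.

*Proof.* Every ticket after an element's first follows a revocation while that element was live. There are three causes.

First, a bundle's representative may be deleted. Order its $m$ members by deletion time, putting those never deleted last. This order is fixed before the representative is drawn. The expected number of members after the representative is $(m-1)/2$. This cause accounts for at most $\mathbb ER/2$ revocations in expectation.

Second, an eviction may release a bundle or contribute to a triggered reset. A bundle has at most as many tickets as its record has mass. A triggered reset revokes fewer than $4\kappa_j/T_j$ tickets. By Lemma 13, these revocations number at most $72C/\beta\le C/8$.

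Third, a purge revokes at most $1/K$ tickets per unit decrease of $\sum_i\omega_i/T_i$. By Lemma 12 and (5), these revocations number at most $10C/K=C/8$.

Hence $\mathbb ER\le n+\mathbb ER/2+\mathbb EC/4\le n+\frac34\mathbb ER$. ∎

**Lemma 15 (Queue restarts).** *Flushes make elements pending $O(C\log P)$ times in total.*

*Proof.* We first show that each level has $O(\log P)$ nonempty queues. Take a member of queue $(j,w)$, and let $W^\circ$ be the value of $W_{j+1}$ when it joined. Then $W^\circ<Pw$, and the gap update gives $w\le g'+W^\circ$. Its failed test means that either $g'<T_{j+1}$, or $S_{j+1}$ contained a record of weight greater than $g'/2$. Thus $w<T_{j+1}+3W^\circ$. Since the wear is below $w/16$, the current values satisfy

$$\max\Big\{T_j,\frac{W_{j+1}}{P+1}\Big\}\le w<2T_{j+1}+4W_{j+1}.$$

Only $O(\log P)$ powers of two lie in this range.

Define the *activity* of level $j$ as the sum of the variation of $W_{j+1}$, the variation of $f(A_j)$, and the weight of records entering $S_j$. Over the whole execution, Lemma 12 bounds it by

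$$\alpha_j=18\sum_{i\le j+1}Y_i+9Y_j,$$

and (5) gives $\sum_j\alpha_j/T_j=O(C)$.

Each flush of queue $(j,w)$ follows at least $w/16$ activity since the queue was last empty. This is immediate for a flush due to wear. If a member fails the value check, its marginal has moved by at least $w/2$, and (1) applies to each change of $A_j$. If it fails the independence check, a record of weight $w$ has entered $S_j$.

A flush affects at most $w/T_j$ elements, and each increment of activity is charged by $O(\log P)$ queues. The total is $O(\log P)\sum_j\alpha_j/T_j=O(C\log P)$. ∎

**Additive objectives.** Here $g=g'=f(e)$ and all gaps are zero. Replace the wear rule by the following rule: flush queue $(j,w)$ whenever a record of weight $w$ and level at most $j+1$ is erased.

The marginal bound in Lemma 9 is now automatic, and the new rule preserves the span statement. In Lemma 10, a waiting element with $g'<T_{j+1}$ directly gives $w<T_{j+1}$. These were the only uses of wear outside Lemma 15.

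The value check in PLACE cannot fail. Every flush of queue $(j,w)$ can therefore be charged to a record of weight $w$ that was erased at a level at most $j+1$ or entered $S_j$. A record of level $i$ is charged at most $\sum_{j\ge i-1}2w/T_j=O(w/T_i)$. The bound in Lemma 15 improves to $O(C)$.

**Merging cost.**

*Proof of Lemma 3.* For each $w$, keep an independent set $F_w\subseteq\bigcup_{u\le w}I^u$ of weight $y_w$. Removed elements leave all these sets before any query is made. Put $B=1+\lceil\log n\rceil$.

After a batch, scan the weights in increasing order. With $r=|I^w|$, call class $w$ *large* if $Brw>y_{w/2}$. If it is large and $y_w<y_{w/2}+rw/4$, rebuild $F_w$ as described next. Otherwise, if $y_w<y_{w/2}$, copy $F_{w/2}$ to $F_w$.

To rebuild, split $F_{w/2}$ into at most $1+4y_{w/2}/w\le5Br$ blocks, each of weight at most $w/2$. Start from $I^w$ and add the blocks in order, discarding any block that would cause dependence. Consider the nullity, meaning size minus rank, of $I^w$ together with all blocks seen so far. It never decreases, and by submodularity of rank it increases at each discarded block. Its final value is at most $r$, because $F_{w/2}$ is independent. So at most $r$ blocks are discarded, and afterwards $y_w\ge y_{w/2}+rw/2$.

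Implement this scan with $r$ groups of at most $5B$ consecutive blocks. Try to add a whole group, and split it in half on failure. Every failed subgroup contains a discarded block. The cost is thus $O(r\log B)$ queries.

Let $N_w$ be the total weight ever inserted into classes at most $w$. Rebuilding and copying increase $y_w$, so it decreases only through removals. Its total variation is $O(N_w)$. The same holds for

$$\phi_w=|I^w|w/2+y_{w/2}-y_w.$$

Each rebuild lowers $\phi_w$ by more than $rw/4$. All rebuilds of class $w$ therefore cost $O((N_w/w)\log B)$. Since $\sum_wN_w/w$ is twice the number of insertions, the query bound follows.

Report the set at the top, of weight $y$. After the scan, $y_w$ is nondecreasing in $w$. The large classes have total weight at most $4y$, and each other class has weight at most $y/B$. In particular, the largest element weight $w^*$ is at most $4y$. Classes below $w^*/n$ weigh at most $w^*$ in total, and at most $B$ other classes are nonempty. The total weight is at most $4y+4y+y=9y$. ∎

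*Proof of Theorem 4.* Each placement follows an insertion, a ticket revocation, or a flush. By Lemmas 14 and 15, the expected number of placements is $O(n\log P)=O(n\log\log n)$. It is $O(n)$ in the additive variant. By Markov's inequality, the limit of $n^2$ placements is reached with probability $o(1)$.

Each placement uses $O(\log\log n)$ queries for its search and takes part in at most one full-queue check. Refreshes cost $O(C)$. Each record enters $S$ at most once, so merging costs $O(C\log\log n)$. Choosing the output takes one value query per update. The expected total is therefore $O(n(\log\log n)^2)$, or $O(n\log\log n)$ in the additive variant. Queries involve only active records and other live elements.

Finally, stop the algorithm if it would exceed four times this bound on the expectation, and output $\varnothing$ from then on. The query bound now holds on every execution. This extra stop occurs with probability at most $1/4$. With probability at least $1/2$, neither stop occurs and the event of Lemma 11 holds. Then (4) holds at all times, which gives $\mathbb Ef(X_t)\ge\gamma_0\mathrm{OPT}_t$ for an absolute constant $\gamma_0>0$. ∎

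## 6 CONCLUSION

For sufficiently small constant ratios and an oblivious adversary, fully dynamic monotone submodular maximization over a matroid costs between $\Omega(\log\log n)$ and $O((\log\log n)^2)$ amortized queries. The lower bound holds at every constant ratio, and at small constant ratios it is tight for additive objectives. We do not close the remaining factor for general objectives, nor do we attain ratio $1/4-\epsilon$ at this cost. The lower bound relies on one-bit independence answers, so it leaves open both rank oracles and an explicit cardinality constraint.

## AI USE STATEMENT

An AI system developed the proofs and wrote this manuscript. The proofs have not been independently refereed.
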